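\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kl}{\mathrm{kl}}

\title{\huge \bf The optimal preconstant for computing type-threshold functions in collocated networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic zero-error block computation in a collocated network of $n$ nodes, whose measurements come from a fixed finite alphabet. A type-threshold function depends only on how often each symbol occurs, counted up to a fixed threshold. The nonconstant ones are known to cost $\Theta(\log n)$ bits per instance in the worst case, but the preconstant was known only in special cases. We determine it for all of them. The cost is $(\kappa+o(1))\log_2 n$, where the integer $\kappa$ is the value of a finite game in which one searches for symbols and pays only for successful searches.

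It follows that every symmetric function of logarithmic complexity on a fixed alphabet has, asymptotically, an integer preconstant. We also find the preconstant of single-round strategies, and hence the exact asymptotic factor gained by interaction. In general, neither fooling sets nor a fixed distribution on the measurements can give our lower bound. We prove it with an adaptive adversary and a strong data processing inequality.
\end{abstract}

\section{INTRODUCTION}
Many questions put to a sensor network concern a few exceptional readings. One may want the largest temperature, the third largest, or an indication that some combination of faults is present. The answer then depends only on the number of nodes holding each value, and stops depending on that number once it passes a fixed threshold. Giridhar and Kumar \cite{GiridharKumar} named such functions \textit{type-threshold} functions. They showed that in a collocated network of $n$ nodes, where all transmissions are heard by all nodes, block computation of a nonconstant one costs $\Theta(\log n)$ bits per instance.

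This order of growth does not tell us which strategy to use, or whether it helps to let a node speak more than once. For that we need the preconstant. Kowshik and Kumar \cite{KK09} obtained it for Boolean threshold, delta and interval functions, and for the first two classes they found the exact complexity. In all three cases a single-round strategy is matched by a fooling set.

We find the optimal preconstant for every type-threshold function, on any fixed finite alphabet and with any fixed threshold. We use their model of deterministic, collision-free, zero-error strategies with worst-case cost. On larger alphabets, both halves of the Boolean picture fail. Single-round strategies and fooling sets can each be off by an arbitrarily large constant factor.

In Section \ref{sec_setting}, we associate with each function a finite \textit{probing game}. A prober repeatedly asks whether one more node holds a given symbol, and pays one unit whenever the answer is yes. We denote the value of this game by $\kappa$.

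In Section \ref{sec_main}, we prove that the complexity is $\kappa\log_2 n$, up to an additive $O(\sqrt{\log n\log\log n})$. Achievability is simple, since a successful probe costs about $\log_2 n$ bits and an unsuccessful one is almost free. Our main contribution is the converse. It holds for any number of rounds and any block length, and so it shows that coding across instances cannot lower the preconstant. We then deduce that every symmetric function of complexity $O(\log n)$ on a fixed alphabet has, asymptotically, an integer preconstant.

In Section \ref{sec_single}, we show that the best single-round strategy costs $\kappa_1\log_2 n+O(1)$ bits, for another explicit integer $\kappa_1$. Thus interaction gains a factor that tends to $\kappa_1/\kappa$. We close with examples which separate $\kappa$ from the standard lower bounds.

\section{RELATED WORK}
The model and the $\Theta(\log n)$ law are from \cite{GiridharKumar}. The work closest to ours is \cite{KK09}, which builds on the two-node result of Ahlswede and Cai \cite{AhlswedeCai}. Its longer version \cite{KK11} also solves thresholds of sums of integers exactly, and gives a strategy for the maximum that is optimal in order only. We borrow from these papers the use of the Kraft inequality to equalize the worst-case cost.

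For random independent measurements, collocated networks are studied in \cite{MaIshwarGupta}, and type-threshold functions over superposition channels in \cite{WangJeonGastpar}. Lower bounds of order $\log n$ per instance for OR and AND, valid for randomized broadcast protocols, appear in \cite{PVZ}, \cite{BravermanOshman}. These arguments fix a distribution on the measurements. We show in Section \ref{sec_discussion} that no such argument can give $\kappa$ in general.

Our converse is a direct-sum theorem for deterministic communication. For general two-party functions, the bound of \cite{FKNN} loses a square root, and the strong form of the direct-sum property is false \cite{MackenzieSaffidine}.

Decision trees that are charged for only one of the two answers were related to two-party communication in \cite{LoffMukhopadhyay}, \cite{KLMY}. The probing game is of this kind. Running a decision tree adversary against a protocol is the method of the simulation theorems \cite{RazMcKenzie}, \cite{GPW}. Those theorems require the input of each copy to grow with the number of copies, whereas here the block length tends to infinity with $n$ fixed.

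Three ingredients of our proof have earlier relatives. The locating step is an entropy analogue of the density-restoring partitions in \cite{GPW}. The retiring step is motivated by the spread lemma \cite{ALWZ}, which says that a well spread family of sets is likely to have a member inside a sparse random set. Lemma \ref{lem_sdpi} is a strong data processing inequality in the sense of \cite{AhlswedeGacs}, which we prove for completeness.

\section{Zero-error block computation and the probing game}\label{sec_setting}
\subsection{General problem setting}
There are $n\geq 2$ nodes and an alphabet $\X$ of size $q\geq 2$. Node $i$ holds a block $X_i^N\in\X^N$. The blocks are the rows of an $n\times N$ \textit{measurement matrix}, whose columns are the \textit{instances}. All nodes must learn the value of a function $f$ on every instance.

A strategy $S_N$ is deterministic and collision-free. That is, the bits broadcast so far determine whether the exchange is over and, if not, which node sends the next bit. That bit is a function of the earlier bits and the sender's block. Each node decodes, without error, from the transcript and its own block. With $C(f,S_N,N)$ denoting the worst-case number of bits, the broadcast computation complexity \cite{KK09} is
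\begin{displaymath}
C(f)=\lim_{N\rightarrow\infty}\min_{S_N}\frac{C(f,S_N,N)}{N}.
\end{displaymath}

The matrices that produce a given transcript form a product set, with one factor for each node. On this set, the $N$ function values are determined by row $1$ alone, and also by row $2$ alone. Hence they are constant. So \textit{two matrices with the same transcript have the same function values}.

For $x\in\X^n$, let $\tau_a(x)$ be the number of nodes holding the symbol $a$. The vector $\tau(x)$ is the \textit{type} of $x$. We write $e_a$ for the unit vector of the symbol $a$.

\begin{definition}[Type-threshold function]
A function $f$ on $\X^n$ is a type-threshold function with threshold $\theta\geq 1$ if
\begin{displaymath}
f(x)=F\big((\min\{\tau_a(x),\theta\})_{a\in\X}\big)
\end{displaymath}
for some function $F$ on $\{0,\ldots,\theta\}^{\X}$. The range of $F$ is arbitrary. We call its argument the \textit{truncated type}.
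\end{definition}

A separate threshold for each symbol, as in \cite{GiridharKumar}, is covered by taking the largest. When $n\geq q\theta$, the truncated types that occur are exactly those with some coordinate equal to $\theta$. Only these values of $F$ will matter.

Both of our strategies are obtained by compressing a \textit{scheme} for one instance. In each of the $R$ rounds of a scheme, nodes $1,\ldots,n$ in turn send one letter, possibly a blank. The letter depends on the sender's measurement and the earlier letters. The complete \textit{record} of letters must determine $f$. The next lemma is the coding argument of \cite{AhlswedeCai}, \cite{KK09}.

\begin{lemma}\label{lem_kraft}
For each instance $j$, take an $R$-round scheme and positive weights $Q_j$ on its possible records, with total weight at most $1$. There is a strategy in which each node sends at most $R$ messages, and which uses at most
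\begin{displaymath}
\sum_{j=1}^N\log_2\frac{1}{Q_j(t_j)}+nR
\end{displaymath}
bits when the records are $t_1,\ldots,t_N$.
\end{lemma}
\textbf{Proof:} Let $Q_j(h)$ be the total weight of the records that begin with $h$. When the partial records are $h_1,\ldots,h_N$, the next node encodes its letters $y_1,\ldots,y_N$ by a codeword of length
\begin{displaymath}
\Big\lceil \sum_j\log_2\frac{Q_j(h_j)}{Q_j(h_jy_j)}\Big\rceil .
\end{displaymath}
Since $\sum_y Q_j(h_jy)=Q_j(h_j)$, these lengths obey the Kraft inequality, so a prefix-free code exists. The sums telescope over the $nR$ messages, and each rounding costs at most one bit. $\Box$

In particular, uniform weights show that a scheme with at most $\Lambda$ records gives $C(f)\leq\log_2\Lambda$.

\subsection{The probing game}
A \textit{position} is a pair $(u,O)$ with $u\in\{0,\ldots,\theta\}^{\X}$ and $O\subseteq\{a:u_a<\theta\}$. Here $u_a$ copies of the symbol $a$ have been found, and the \textit{open} symbols $a\in O$ are those for which the search is unfinished. The truncated types consistent with the position form the box
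\begin{multline*}
B(u,O)=\{v:\ u_a\leq v_a\leq\theta \textrm{ for } a\in O,\\ v_a=u_a \textrm{ for } a\notin O\}.
\end{multline*}
The prober chooses $a\in O$ and asks for one more copy of $a$. A \textit{miss} is free and leads to $(u,O\setminus\{a\})$. A \textit{hit} costs one unit and leads to the position $(u,O)^{+a}$, in which $u_a$ is raised by one and $a$ is removed from $O$ if its count has reached $\theta$. The game ends when $F$ is constant on the box.

\begin{definition}[Probing number]
Let $\kappa(u,O)=0$ if $F$ is constant on $B(u,O)$. Otherwise, let $\kappa(u,O)$ be
\begin{equation}\label{eq_game}
\min_{a\in O}\max\big\{\kappa(u,O\setminus\{a\}),\ 1+\kappa((u,O)^{+a})\big\}.
\end{equation}
The probing number of $F$ is
\begin{displaymath}
\kappa=\max_{d\in\X}\kappa(\theta e_d,\X\setminus\{d\}).
\end{displaymath}
\end{definition}

The symbol $d$ is a background value which is already known to be plentiful. Each symbol is probed at most $\theta$ times, so $\kappa\leq q\theta$. For example, the maximum of the measurements has $\theta=1$ and $\kappa=1$, since we can probe from the largest symbol downwards and stop at the first hit.

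For $\ell\geq1$, call a position \textit{$\ell$-critical} if $F$ is not constant on $B(u,O)$, and $\kappa((u,O)^{+a})\geq\ell-1$ for every $a\in O$. In such a position, an adversary can afford a hit on any open symbol.

\begin{lemma}\label{lem_prune}
If $\kappa(u,O)\geq\ell\geq1$, then $(u,O')$ is $\ell$-critical for some $O'\subseteq O$.
\end{lemma}
\textbf{Proof:} Take a minimal $O'\subseteq O$ with $\kappa(u,O')\geq\ell$. Then $F$ is not constant on $B(u,O')$. For each $a\in O'$, the maximum in (\ref{eq_game}) is at least $\ell$. Its first term is below $\ell$ by minimality, so its second term is at least $\ell$. $\Box$

\section{Complexity of computing type-threshold functions}\label{sec_main}
\begin{theorem}\label{thm_main}
Fix $q\geq2$ and $\theta\geq1$. There are constants $c$ and $n_0$, depending only on $q$ and $\theta$, such that for $n\geq n_0$, every type-threshold function $f$ on $\X^n$ with threshold $\theta$ and probing number $\kappa$ satisfies
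\begin{multline*}
\kappa\log_2 n-c\sqrt{\ln n\,\ln\ln n}\ \leq\ C(f)\\ \leq\ \kappa\log_2 n+q\theta\log_2(2q).
\end{multline*}
\end{theorem}
\textbf{Proof of achievability:} We describe a scheme for one instance. In the first round, nodes $1,\ldots,q\theta$ announce their measurements. Some symbol $d$ occurs at least $\theta$ times among them. The network then follows an optimal prober from the position $(\theta e_d,\X\setminus\{d\})$, using one round for each probe. To probe $a$, the nodes not found by earlier probes say in turn whether they hold $a$, until one of them does. All remaining letters are blanks.

There are at most $q\theta$ probes and at most $\kappa$ hits. A record is specified by the first round, the pattern of hits and misses, and the node found at each hit. So there are at most $q^{q\theta}2^{q\theta}n^{\kappa}$ records, and Lemma \ref{lem_kraft} gives the upper bound. $\Box$

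We now outline the lower bound. An adversary plays the probing game in all $N$ instances at once. It keeps a distribution on the block of each node, under which every open symbol is held by a few unknown nodes. When the transcript comes close to revealing such a node, the adversary concedes a hit, for which the strategy has paid nearly $\log_2 n$ bits.

After a hit, Lemma \ref{lem_prune} tells the adversary to close some symbols, and their remaining copies must then disappear from that instance. This is the difficult step. A node may already have sent the weight of its block, or some parity checks, so its copies cannot simply be erased. Instead, all nodes move their unwanted copies into the \textit{same} small random set of instances, which the adversary gives up. This leaves the distribution of each node unchanged on average. We will show that it also leaks very little about the other instances.

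\subsection{The state of a node}
Until the end of the proof, information is measured in nats. Put
\begin{gather*}
m=\Big\lfloor\frac{n-\theta}{q}\Big\rfloor,\qquad p=\frac{(\ln n)^2}{m},\qquad L=\ln\frac1p,\\
\gamma=\frac1{\ln n},\qquad \eta=\frac{\ln(2/\gamma)}{L},\qquad \lambda=\sqrt{\ln n\,\ln\ln n}.
\end{gather*}
Then $L=\ln n-O(\ln\ln n)$. We take $n$ so large that $\gamma<1$ and
\begin{equation}\label{eq_params}
m\geq4\theta,\quad L\geq\frac{\ln n}{2},\quad \eta\leq\frac12,\quad 2\ln\frac{2e}{\gamma}\leq\lambda<L.
\end{equation}

A \textit{state} is a pair $(\mu,U)$, where $\mu$ is the distribution of a vector $Y\in\{0,1\}^N$, and $U\subseteq\{1,\ldots,N\}$ is the set of \textit{live} entries. Let $\mu_U$ be the distribution of $Y_U=(Y_j)_{j\in U}$. We use two potentials. The first is the divergence from independent Bernoulli$(p)$ entries,
\begin{displaymath}
D(\mu,U)=D\big(\mu_U\,\|\,\mathrm{Ber}(p)^{U}\big).
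\end{displaymath}
The second measures how cheaply one can point to $1$s among the live entries:
\begin{equation}\label{eq_gamma}
\Gamma(\mu,U)=\max_T\big\{\lambda\,\E|T|-I(Y_U;T)\big\}.
\end{equation}
The maximum is over all channels from $Y_U$ to a random set $T\subseteq\{j\in U:Y_j=1\}$. It is attained, by compactness. Taking $T=\emptyset$ shows that $\Gamma\geq0$.

\begin{lemma}\label{lem_refine}
Let $W$ be a finite random variable jointly distributed with $Y\sim\mu$, and let $\mu^w$ be the distribution of $Y$ given $W=w$. For each $w$, let $K_w$ and $U_w$ be disjoint subsets of $U$, such that under $\mu^w$ we have $Y_j=1$ for all $j\in K_w$. Then
\begin{align}
\E D(\mu^W,U_W)&\leq D(\mu,U)+I(Y_U;W)-L\,\E|K_W|,\label{eq_refD}\\
\E\Gamma(\mu^W,U_W)&\leq\Gamma(\mu,U)+I(Y_U;W)-\lambda\,\E|K_W|.\label{eq_refG}
\end{align}
\end{lemma}
\textbf{Proof:} We have $\E D(\mu^W,U)=D(\mu,U)+I(Y_U;W)$. Dropping coordinates cannot increase a divergence, so
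\begin{displaymath}
D(\mu^w,U)\geq D(\mu^w,K_w\cup U_w)=L|K_w|+D(\mu^w,U_w).
\end{displaymath}
This proves (\ref{eq_refD}).

For (\ref{eq_refG}), given $W=w$, let $T'$ be the output of an optimal channel for $(\mu^w,U_w)$ on the input $Y_{U_w}$. Put $T=K_W\cup T'$. The conditional distribution of $T$ given $Y_U$ is admissible in (\ref{eq_gamma}), and
\begin{align*}
I(Y_U;T)&\leq I(Y_U;W,T')\\
&=I(Y_U;W)+I(Y_{U_W};T'\mid W).
\end{align*}
Since $|T|=|K_W|+|T'|$, we obtain
\begin{displaymath}
\Gamma(\mu,U)\geq\lambda\E|K_W|-I(Y_U;W)+\E\Gamma(\mu^W,U_W).\quad\Box
\end{displaymath}

Let $\kl(\alpha\|p)$ be the divergence between $\mathrm{Ber}(\alpha)$ and $\mathrm{Ber}(p)$. The next lemma concerns the channel which keeps each $1$, and turns a $0$ into a $1$ with probability $s$.

\begin{lemma}\label{lem_sdpi}
For $p,s\in(0,1)$ and $\alpha\in[0,1]$,
\begin{displaymath}
\kl\big(s+(1-s)\alpha\,\|\,s+(1-s)p\big)\leq\frac{\ln(1/s)}{\ln(1/p)}\,\kl(\alpha\|p).
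\end{displaymath}
\end{lemma}
\textbf{Proof:} By continuity we may take $0<\alpha<1$. Call the left side $g(\alpha)$. Both $g$ and $\kl(\cdot\|p)$ vanish at $p$, as do their first derivatives. Their second derivatives at $z$ are $\rho(z)/(z(1-z))$ and $1/(z(1-z))$ respectively, where
\begin{displaymath}
\rho(z)=\frac{(1-s)z}{s+(1-s)z}
\end{displaymath}
is strictly increasing. Consider the average
\begin{displaymath}
\bar\rho=\frac{\int_p^1\rho(z)\,dz/z}{\int_p^1dz/z}=\frac{-\ln(s+(1-s)p)}{\ln(1/p)}\leq\frac{\ln(1/s)}{\ln(1/p)}.
\end{displaymath}
We have $\bar\rho=\rho(z_0)$ for some $z_0\in(p,1)$. By Taylor's formula,
\begin{displaymath}
g(\alpha)-\bar\rho\,\kl(\alpha\|p)=\int_p^\alpha\frac{\alpha-z}{1-z}\,(\rho(z)-\bar\rho)\,\frac{dz}{z}.
\end{displaymath}
If $\alpha\leq p$, this is at most $0$, because $\rho\leq\bar\rho$ on $[\alpha,p]$. If $\alpha>p$, put $\phi(z)=\max\{\alpha-z,0\}/(1-z)$, which is nonincreasing. By the definition of $\bar\rho$, the integral equals
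\begin{displaymath}
\int_p^1(\phi(z)-\phi(z_0))(\rho(z)-\rho(z_0))\,\frac{dz}{z},
\end{displaymath}
and this integrand is nowhere positive. $\Box$

\subsection{Three operations on a state}
Each operation below replaces $(\mu,U)$ by a random state whose distribution is supported inside the support of $\mu$. We write $D,\Gamma$ for the potentials before the operation, and $D',\Gamma'$ for those after it.

\textbf{(i) Sending a bit and locating entries.} Suppose the node must send a bit, which is a given function of $Y$. Draw the bit from its distribution under $\mu$, and condition $\mu$ on it. By (\ref{eq_refD}), this raises the first potential by at most $\ln2$ on average.

Next, take an optimal channel in (\ref{eq_gamma}) for the resulting state. Draw $T$ from its output distribution, condition on $T$, and remove $T$ from $U$. The entries in $T$ now equal $1$, and we call them \textit{located}.

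Apply Lemma \ref{lem_refine} to this second step, with $W=K_W=T$ and $U_W=U\setminus T$. By optimality, the right side of (\ref{eq_refG}) is zero. Also $I(Y_U;T)\leq\lambda\E|T|$, since the maximum in (\ref{eq_gamma}) is nonnegative. The two steps together therefore give
\begin{equation}\label{eq_send}
\E D'\leq D+\ln2-(L-\lambda)\E|T|,\qquad\Gamma'=0\leq\Gamma.
\end{equation}

The other two operations \textit{retire} a live entry $j$, and remove it from $U$. Let $\pi=\mu(Y_j=1)$. We call the entry \textit{light} if $\pi\leq\gamma/2$, and \textit{heavy} otherwise.

\textbf{(ii) Retiring a light entry.} We are given a coin $G\sim\mathrm{Ber}(\gamma)$. Replace $\mu$ by $\mu^G$, where
\begin{displaymath}
\mu^0=\mu(\,\cdot\mid Y_j=0),\qquad\mu^1=\frac{\mu-(1-\gamma)\mu^0}{\gamma}.
\end{displaymath}
Thus the entry becomes $0$ whenever $G=0$. To see that $\mu^1$ is a distribution, pass $Y_j$ through the channel of Lemma \ref{lem_sdpi} with
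\begin{displaymath}
s=\frac{\gamma-\pi}{1-\pi}\geq\frac\gamma2.
\end{displaymath}
The output $W$ is $\mathrm{Ber}(\gamma)$, and $\mu^0,\mu^1$ are exactly the distributions of $Y$ given $W=0,1$.

Let $V=U\setminus\{j\}$ and $\alpha=\mu(Y_j=1\mid Y_V)$. By the chain rule,
\begin{displaymath}
\Delta:=D(\mu,U)-D(\mu,V)=\E\,\kl(\alpha\|p)\geq0.
\end{displaymath}
Mutual information is at most the average divergence of the output from any fixed distribution. So Lemma \ref{lem_sdpi} gives
\begin{displaymath}
I(Y_V;W)\leq\E\,\kl\big(s+(1-s)\alpha\,\|\,s+(1-s)p\big)\leq\eta\Delta.
\end{displaymath}
Now apply Lemma \ref{lem_refine} to the state $(\mu,V)$, with $K_w=\emptyset$ and $U_w=V$. We also have $\Gamma(\mu,V)\leq\Gamma(\mu,U)$, directly from (\ref{eq_gamma}). Hence
\begin{equation}\label{eq_light}
\E D'\leq D-(1-\eta)\Delta,\qquad\E\Gamma'\leq\Gamma+\eta\Delta.
\end{equation}
Note that if $\pi=0$, then $\Delta=\kl(0\|p)\geq p$.

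\textbf{(iii) Retiring a heavy entry.} Ignore the coin. Draw $Y_j$ from its distribution under $\mu$, and condition on it. We call the outcome $Y_j=1$ an \textit{error}. Apply Lemma \ref{lem_refine} with $W=Y_j$, $K_1=\{j\}$, $K_0=\emptyset$ and $U_w=U\setminus\{j\}$. By (\ref{eq_params}),
\begin{displaymath}
I(Y_U;W)=H(Y_j)\leq\pi\ln\frac e\pi\leq\pi\ln\frac{2e}\gamma\leq\frac{\lambda\pi}2.
\end{displaymath}
Hence
\begin{equation}\label{eq_heavy}
\E D'\leq D,\qquad\E\Gamma'\leq\Gamma-\frac\lambda2\,\pi,
\end{equation}
where $\pi$ is the probability of an error.

\subsection{The adversary}
\textbf{Proof of lower bound for Theorem \ref{thm_main}:} We may assume that $\kappa\geq1$. Fix any $N$ and any strategy $S_N$. By Lemma \ref{lem_prune}, there is a $\kappa$-critical position $(\theta e_d,O_0)$.

To each $a\in O_0$ assign a \textit{group} of $m$ nodes, the groups being disjoint. At least $\theta$ nodes remain, and they hold $d$ in every instance. A node in the group of $a$ holds either $a$ or $d$ in each instance. We describe its block by $Y\in\{0,1\}^N$, where $Y_j=1$ stands for $a$.

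Each node in a group starts in the state with $\mu=\mathrm{Ber}(p)^N$ and all entries live. In this state $D=0$. Also $\Gamma=0$, because for any admissible $T$, inequality (\ref{eq_refD}) with $W=K_W=T$ and $U_W=\emptyset$ gives $I(Y;T)\geq L\E|T|\geq\lambda\E|T|$. Each instance $j$ starts in the position $(\theta e_d,O_0)$, with a hit count $h_j=0$.

We generate a random transcript, one bit at a time. If the sender is in no group, its bit is already determined. If it is in the group of $a$, we apply operation (i) to its state, and obtain a bit and a set $T$. Then, for each $j\in T$ in increasing order, we do the following.
\begin{itemize}
\item Add one to $h_j$, and replace the position $(u,O)$ of instance $j$ by $(u,O)^{+a}$.
\item If $h_j<\kappa$, use Lemma \ref{lem_prune} to shrink the open set so that the position is $(\kappa-h_j)$-critical. If $h_j=\kappa$, make the open set empty.
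\item Toss \textit{one} fresh coin $G\sim\mathrm{Ber}(\gamma)$. Retire every live entry of instance $j$ whose group's symbol is no longer open. These entries belong to different nodes. All the light ones use the same coin $G$.
\end{itemize}
When the transcript is complete, call instance $j$ \textit{unfinished} if $h_j<\kappa$. For each unfinished instance in increasing order, toss one more fresh coin and retire all its live entries in the same way.

The following two properties hold by induction, after each bit has been processed. The first also persists through the final retirements, since supports only shrink.
\begin{itemize}
\item[(P1)] If each node takes any block in the support of its current distribution, then $S_N$ produces the bits generated so far.
\item[(P2)] Let $(u,O)$ be the position of instance $j$. It is $(\kappa-h_j)$-critical if $h_j<\kappa$. In this instance, the group of $a$ has exactly $u_a$ located entries. Its other entries are live if $a\in O$, and retired otherwise.
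\end{itemize}
By (P2), a hit always falls on an open symbol of a critical position. So Lemma \ref{lem_prune} does apply in the second step above.

\textit{Step 1: Summing the potentials.} Let $N_{\rm hit}=\sum_jh_j$, let $N_{\rm err}$ be the number of errors, and let $\Delta_{\rm tot}$ be the sum of $\Delta$ over all light retirements. Put $\beta=C(f,S_N,N)\ln2$.

Conditioned on the past, every operation satisfies (\ref{eq_send}), (\ref{eq_light}) or (\ref{eq_heavy}). Each inequality concerns a single node, so it is unaffected by other nodes using the same coin. The number of operations is bounded, and by (P1) at most $C(f,S_N,N)$ bits are sent. Both potentials start at zero and remain nonnegative. Summing over all nodes and operations, we get
\begin{align}
(L-\lambda)\,\E N_{\rm hit}+(1-\eta)\,\E\Delta_{\rm tot}&\leq\beta,\label{eq_sumD}\\
\frac\lambda2\,\E N_{\rm err}&\leq\eta\,\E\Delta_{\rm tot}.\label{eq_sumG}
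\end{align}

\textit{Step 2: Unfinished instances.} We claim that at least one of the following happens to every unfinished instance, during the whole process including its final retirement.
\begin{itemize}
\item[(A)] One of its coins equals $1$.
\item[(B)] One of its entries is retired with an error.
\item[(C)] At least $m/2$ of its entries are retired with $\pi=0$.
\end{itemize}
Suppose that none of these happens to the unfinished instance $j$. Consider the moment just before its final retirement, and let $(u,O)$ be its position.

The located entries of instance $j$ equal $1$ throughout the current supports. Since (A) and (B) fail, its retired entries equal $0$ throughout the supports. None of its live entries has $\pi=1$, since that entry would be about to cause an error. For each $a\in O$, the group of $a$ has at least $m-\theta$ live entries in this instance. Since (C) fails, at least $m/2-\theta\geq\theta$ of them have $0<\pi<1$.

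Take any $v\in B(u,O)$. For each $a\in O$, give $v_a-u_a$ of these nodes a block from their support with $Y_j=1$. Give every other node whose entry $j$ is live a block from its support with $Y_j=0$. Give the remaining nodes any blocks from their supports. At least $\theta$ nodes hold $d$, so instance $j$ has truncated type $v$.

By (P1), the matrices obtained for the different $v$ all produce the same complete transcript. Hence $F$ is constant on $B(u,O)$. But this position is critical by (P2). This contradiction proves the claim.

\textit{Step 3: Counting.} If $\beta\geq\kappa N\ln n$, the required bound holds for $S_N$. Otherwise, (\ref{eq_sumD}) and (\ref{eq_params}) give $\E\Delta_{\rm tot}\leq2\kappa N\ln n$. We bound the expected number of instances of each kind.

An instance receives at most $\kappa$ coins, so for (A) this number is at most $\kappa\gamma N=\kappa N/\ln n$. For (B), by (\ref{eq_sumG}) and $L\geq(\ln n)/2$, it is at most
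\begin{displaymath}
\E N_{\rm err}\leq\frac{4\kappa N\eta\ln n}{\lambda}\leq\frac{8\kappa N\ln(2\ln n)}{\lambda}.
\end{displaymath}
An instance of kind (C) contributes at least $mp/2=(\ln n)^2/2$ to $\Delta_{\rm tot}$, so for (C) it is at most $4\kappa N/\ln n$.

By Step 2, the expected fraction of unfinished instances is thus at most
\begin{displaymath}
\epsilon=\frac{5\kappa}{\ln n}+\frac{8\kappa\ln(2\ln n)}{\lambda}=O\Big(\frac{\lambda}{\ln n}\Big).
\end{displaymath}
Every other instance has $\kappa$ hits, so $\E N_{\rm hit}\geq\kappa N(1-\epsilon)$. Using (\ref{eq_sumD}) once more,
\begin{displaymath}
\frac\beta N\geq\kappa(1-\epsilon)(L-\lambda)\geq\kappa\ln n-O(\lambda).
\end{displaymath}
Since $\kappa\leq q\theta$, the implied constant depends only on $q$ and $\theta$. In particular, it does not depend on $N$ or $S_N$. Dividing by $\ln2$ completes the proof of Theorem \ref{thm_main}. $\Box$

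\subsection{Symmetric functions of logarithmic complexity}
A function is \textit{symmetric} if it depends only on the type. On a fixed alphabet, Theorem \ref{thm_main} covers all symmetric functions of complexity $O(\log n)$.

\begin{corollary}\label{cor_integer}
Fix $q\geq 2$ and $A>0$. If $f$ is a symmetric function on $\X^n$ with $C(f)\leq A\log_2n$, and $n$ is large enough, then $f$ is a type-threshold function with threshold $\theta=\lfloor A\rfloor+1$. Consequently, $C(f)/\log_2n$ is within $O(\sqrt{\ln\ln n/\ln n})$ of an integer. The constants depend only on $q$ and $A$.
\end{corollary}
\textbf{Proof:} Let $\tau$ be a type, and let $a\neq b$ satisfy $\tau_a,\tau_b\geq\theta$ and $\tau_a+\tau_b\geq n/q$. We claim that $f$ takes the same value on $\tau$ and on $\tau-e_a+e_b$.

Suppose not. Consider the columns of type $\tau$ in which the symbols other than $a$ and $b$ sit at prescribed nodes. Their number is
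\begin{displaymath}
\binom{\tau_a+\tau_b}{\tau_a}\geq\binom{\tau_a+\tau_b}{\theta}\geq\Big(\frac{n}{q\theta}\Big)^{\theta}.
\end{displaymath}
Take two distinct matrices made of such columns. At some entry, the first has $a$ and the second has $b$. Copying that row from the second matrix into the first changes the function value in that column. So the two matrices have different transcripts. This gives $C(f)\geq\theta\log_2(n/(q\theta))$, which exceeds $A\log_2n$ for large $n$, and the claim follows.

Now take any type $\tau$, with $n\geq q\theta$. Let $J=\{a:\tau_a\geq\theta\}$, and let $d_0$ be the first element of $J$ in a fixed ordering of $\X$. A most frequent symbol $d$ has $\tau_d\geq n/q$, and so lies in $J$. Move units one at a time from the other symbols of $J$ to $d$, until they all have count $\theta$. If $d\neq d_0$, then move units from $d$ to $d_0$ until $d$ has count $\theta$. By the claim, no move changes $f$. The final type depends only on the truncation of $\tau$, and therefore so does $f$. The last assertion follows from Theorem \ref{thm_main}. $\Box$

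\section{Complexity of single-round strategies}\label{sec_single}
A strategy is \textit{single-round} if each node sends at most one message, that is, one uninterrupted string of bits. The order of the senders may depend on the earlier messages. Define $C_1(f)$ like $C(f)$, using only these strategies and taking the lower limit in $N$.

Let $u\oplus v$ denote the sum $u+v$, truncated at $\theta$ in each coordinate. The \textit{residual function} at $u$ is $F_u(v)=F(u\oplus v)$. Note that
\begin{equation}\label{eq_residual}
F_u=F_{u'}\quad\textrm{implies}\quad F_{u\oplus v}=F_{u'\oplus v}\ \textrm{ for all } v.
\end{equation}

\begin{definition}[Chain number]
A chain of length $\ell$ is a sequence $u^0,\ldots,u^\ell$ with $u^0=\theta e_d$ for some $d$, such that for each $r\geq1$ we have $u^r=u^{r-1}\oplus e_{a_r}$ for some symbol $a_r$, and $F_{u^r}\neq F_{u^{r-1}}$. The chain number $\kappa_1$ is the largest length of a chain.
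\end{definition}

Each step raises a coordinate other than $d$, so $\kappa_1\leq(q-1)\theta$.

\begin{theorem}\label{thm_single}
Fix $q\geq2$ and $\theta\geq1$. For $n\geq2q\theta$, every type-threshold function $f$ on $\X^n$ with threshold $\theta$ and chain number $\kappa_1$ satisfies
\begin{displaymath}
C_1(f)=\kappa_1\log_2n+O(1),
\end{displaymath}
where the constant depends only on $q$ and $\theta$.
\end{theorem}
\textbf{Proof of achievability:} Nodes $1,\ldots,q\theta$ announce their measurements. Let $u$ be their truncated type. A later node holding $a$ sends a blank if $F_{u\oplus e_a}=F_u$. Otherwise it announces $a$, and $u$ is replaced by $u\oplus e_a$. By (\ref{eq_residual}), $F_u$ is always the residual function of the measurements processed so far. So at the end, $f=F_u(0)$.

The initial $u$ can be reached from some $\theta e_d$ by adding symbols. By (\ref{eq_residual}), the additions that leave the residual function unchanged can be omitted. The remaining additions, followed by the later announcements, form a chain. So there are at most $\kappa_1$ later announcements, and at most $q^{q\theta}(nq+1)^{\kappa_1}$ records. Now apply Lemma \ref{lem_kraft} with $R=1$.

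\textbf{Proof of lower bound:} Fix a single-round strategy. Regard silent nodes as sending empty messages at the end, in a fixed order. The $t$th sender is determined by the earlier messages. So we may specify an input by a matrix whose $t$th row is handed to the $t$th sender.

Take a longest chain, with background symbol $d$ and steps $a_1,\ldots,a_{\kappa_1}$. Consider the columns that contain $a_1,\ldots,a_{\kappa_1}$, in this order, somewhere in rows $\theta+1,\ldots,n-q\theta$, and contain $d$ everywhere else. We claim that distinct matrices made of such columns have distinct transcripts.

Suppose two of them have the same transcript. Let $t$ be the first row in which they differ, say in column $j$. Above row $t$, this column has the same truncated type $u^{r-1}$ in both matrices, for some $r$. In row $t$, one has $d$ and the other has $a_r$. So through row $t$, the two truncated types are $u^{r-1}$ and $u^r$.

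Choose $v\in\{0,\ldots,\theta\}^{\X}$ with $F_{u^{r-1}}(v)\neq F_{u^r}(v)$. There are at least $q\theta$ nodes after the $t$th sender. Give them the same blocks in both inputs, with column $j$ consisting of $v_a$ copies of each $a\neq d$, and $d$ elsewhere. The first $t$ senders do not speak again, so the two new inputs have the same transcript. But their function values differ in column $j$, which is impossible. Hence
\begin{displaymath}
C_1(f)\geq\log_2\binom{n-(q+1)\theta}{\kappa_1}=\kappa_1\log_2n-O(1).\quad\Box
\end{displaymath}

\subsection{Discussion of Theorems \ref{thm_main} and \ref{thm_single}}\label{sec_discussion}
\textbf{(a)} For a fixed $F$ with $\kappa\geq1$, the ratio $C_1(f)/C(f)$ tends to $\kappa_1/\kappa$. On a Boolean alphabet, only one symbol differs from the background symbol $d$. For each $d$, the value of the game and the length of the longest chain both equal the least count of that symbol from which $F$ is constant. So $\kappa_1=\kappa$. For a fixed interval $[a,b]$, both equal $b+1$, in agreement with \cite{KK09}.

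\textbf{(b)} Let $f$ be the $k$th largest of measurements in $\{0,\ldots,M\}$, for fixed $k,M\geq1$. Here $\theta=k$. Probing from the top needs at most $k$ hits, and $k$ hits are needed even if only $0$ and $1$ occur. So $\kappa=k$.

On the other hand, start from $d=0$, and add $k$ copies of $1$, then $k$ copies of $2$, and so on. Each step changes the $k$ largest values. These can be read off the residual function by adding copies of $M$. So $\kappa_1=kM$, and interaction gains a factor of $M$.

\textbf{(c)} Fooling sets cannot prove Theorem \ref{thm_main}. Let $\X$ consist of a null symbol and an $r\times r$ array of fault symbols. Let $f=1$ if all the faults in some row of the array are present in the network, and $f=0$ otherwise. Here $\theta=1$.

Probing row by row, and leaving a row at its first miss, needs at most $r^2-r+1$ hits. Conversely, let $d$ be the null symbol. Answer with a miss exactly when the probed symbol is the last unprobed one of its row, but not of the whole array. This forces all $r^2$ probes, with $r-1$ misses. So $\kappa=r^2-r+1$.

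However, $\X^n$ is covered by at most $rn^r+r^r$ product sets on which $f$ is constant. For $f=1$, name a row and a node holding each of its symbols. For $f=0$, name an absent symbol in each row. A fooling set meets each such product set at most once, and the same holds for their $N$-fold products. So no fooling set, at any block length, gives more than $r\log_2n+O(1)$ bits per instance.

\textbf{(d)} A fixed distribution on the measurements cannot prove Theorem \ref{thm_main} either. Take $r=2$ in (c), so that $\kappa=3$. Probe the two rows in random order, and the symbols within each row in random order. An incomplete row then costs at most $1/2$ hit on average, and it precedes the other row with probability $1/2$. So on every input, the expected number of hits is at most $9/4$.

In Lemma \ref{lem_kraft}, give a record with $h$ hits the weight $(2q)^{-q}n^{-h}$, and average over the orders. For every distribution on measurement matrices, some choice of orders then gives a zero-error strategy whose expected cost per instance is at most $\frac94\log_2n+O(1+n/N)$. Yet the worst-case cost is $(3+o(1))\log_2n$. The adversary must therefore adapt to the strategy.

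\section{Concluding remarks}
We have determined the optimal preconstant for all type-threshold functions on a fixed alphabet, both with unrestricted interaction and with a single round. To leading order, it is optimal to play the probing game separately in each instance, and to use the block only for compressing the answers.

Two questions remain open. First, we do not know whether the error term in Theorem \ref{thm_main} can be reduced to $O(1)$. Second, our results keep the alphabet and the threshold fixed as $n$ grows. They do not cover type-sensitive functions, such as the median, for which the relevant symbols are no longer rare.

\end{document}
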